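# When Can Outlier Bias Be Removed from Linear Regression? Theory and Algorithms for Every Noise Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression when an adversary who knows the design and the parameter shifts a fixed fraction $\varepsilon$ of the responses. We determine when the resulting bias can be removed, and at what computational cost. The noise law is arbitrary and unknown, and the outliers may have any size.

If the adversary sees the realized noise, the bias persists even for huge outliers. Otherwise, under Gaussian design, the answer depends on the zeros of the characteristic function $\varphi$ of the noise. The bias can be removed if and only if $\varphi$ has unbounded support. The cost in dimension $p$ is governed by the supremum $\Gamma$ of the ratios $t'/t$ over intervals $(t,t')$ on which $\varphi$ vanishes. When $\varepsilon\Gamma$ is small, a Welsch iteration with a complex intercept is consistent as soon as $n/p\to\infty$. When $\varepsilon\Gamma$ is large, we give an algorithm of cost $p^{O(\varepsilon^2\Gamma^2)}$ and a statistical query lower bound of $p^{\Omega(\varepsilon^2\Gamma^2)}$. The Welsch iteration also adapts to the minimax rate of the standard noise laws, up to logarithms. For Pareto noise this rate is $p/n$.

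## 1 Introduction

Convex robust estimators limit the influence of each outlier but do not cancel it. With a fixed proportion of outliers, their error does not vanish as the sample grows. Hammouda, Ndaoud and Seghouane [HNS24] propose to address this with the redescending Welsch loss, initialized at the least absolute deviation (LAD) estimator. Their aim is to remove the bias whenever it is statistically identifiable. Their debiasing theorem covers outliers whose magnitude grows polynomially with $n$.

This leaves two questions open. When is the bias identifiable, if the noise law is unknown? And when it is, can an efficient algorithm remove it? We answer both for every noise law on the real line. The two answers differ.

### 1.1 Related work

The mean-shift model is standard in robust regression [SO11]. For outliers of arbitrary size, the error bounds of [DT19, MNW24, HNS24] contain a term of order at least $\varepsilon$. Consistency is known when the outliers are independent of the design [dNS21]. Diakonikolas, Gao, Kane, Pensia and Xie [DGKPX26] study Gaussian noise with responses replaced at random positions. In that model consistency is possible but hard for statistical query algorithms. In ours, the positions are adversarial and the outliers keep their noise. Compton and Schramm [CS26] adapt to unknown noise without contamination, in polynomial time for symmetric log-concave laws.

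The closest results concern location estimation. Fourier estimators under mean-shift contamination were developed by Cai and Jin [CJ10], and the Gaussian minimax rate is due to Kotekal and Gao [KG24]. Efficient multivariate algorithms appear in [DIKP25, KKLZ26]. Diakonikolas, Iakovidis, Kane and Liu [DIKL26] treat general base laws, with polynomially related upper and lower sample bounds, and observe that band-limited laws preclude consistency. These works assume that the base law is known, at least up to scale. We borrow their use of high frequencies and of Fourier matching. To our knowledge, the classification for regression with unknown noise and the role of $\Gamma$ are new.

Several tools come from elsewhere. Moving from low to high frequencies is the classical method of phase unwrapping, and reading a displacement from the phase of a Gaussian-windowed wave goes back at least to [FJ90]. One step of Section H uses the gradient-based dimension reduction of [DKKTZ21]. Our computational lower bound follows the moment-matching method [DKS17, DPLB24] and, like [DKRS23], needs no finite $\chi^2$ divergence. Periodic structure is a known source of hardness [BRST21].

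### 1.2 Contributions

- Section 2.1 gives the Welsch weight a complex intercept. We show that every frequency at which the noise is detectable yields a basin of attraction, and that such frequencies can be recognized from the data.
- Section 2.2 chains these basins into a deviation bound. One polynomial-time estimator is then nearly minimax for Gaussian, Student, Laplace, Gamma and Pareto noise.
- Section 2.3 contains the **main result, Theorem 4**. It classifies all noise laws by whether the bias can be removed and by the cost of doing so.

Section 3 gives examples. The proofs are in the Supplementary Material.

### 1.3 Adversarial contamination in linear regression

We observe
$$Y_j=X_j^\top\beta^*+\theta_j+\xi_j,\qquad j=1,\dots,n,$$
where $\beta^*\in\mathbf R^p$ and an adversary chooses the sparse vector $\theta$, with support $O$. The risk $\mathcal R(\hat\beta)$ is the infimum of the $h$ such that $\mathbf P(\|\hat\beta-\beta^*\|>h)\le0.1$ for every $\beta^*$ and every admissible adversary.

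A standard two-point argument (compare [DGKPX26]) shows that the adversary must be restricted.

**Proposition 1.** *Let the design and the noise be standard Gaussian, and let $a>0$ be arbitrary. Suppose that $\theta$ may depend on $\xi$, subject to $|O|\le\varepsilon n$ and $\min_{j\in O}|\theta_j|\ge a$. Then every estimator has risk at least $\varepsilon/20$.*

In particular, the bias-free bound of [HNS24, Theorem 3] cannot hold against an adversary who sees the noise. From now on the adversary sees everything except $\xi$.

### 1.4 Notations

The letters $c,C$ denote positive absolute constants unless stated otherwise, and $i=\sqrt{-1}$. The residuals are $r_j(b)=Y_j-X_j^\top b$. For a confidence parameter $\delta\le1/2$, put
$$d=\lceil p+\log(1/\delta)\rceil,\qquad N=n/d,\qquad\Lambda=\log N,\qquad L=\log(e/\varepsilon).$$
Statements about $\mathcal R$ use $\delta=0.1$, so that $N\asymp n/p$.

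The Fourier transform of a measure is $\hat\mu(t)=\int e^{itx}d\mu(x)$. We fix an even Schwartz function $\Phi$ with $\mathbf 1_{[-1,1]}\le\hat\Phi\le\mathbf 1_{[-2,2]}$ and set $\Phi_T(x)=T\Phi(Tx)$. We write $\|g\|_W=\sum_{k\in\mathbf Z}\|g\|_{L^2[k,k+1]}$. The variable $Z$ is standard normal, and $H_k$ are the orthonormal Hermite polynomials.

## 2 On the theoretical properties of the complex Welsch estimator

**Assumption 1.** $|O|\le\varepsilon n$, where $0<\varepsilon\le\varepsilon_0$ and $\varepsilon_0$ is a small absolute constant.

**Assumption 2.** The $X_j$ are i.i.d., centered, isotropic and $1$-sub-Gaussian.

**Assumption 3.** The $\xi_j$ are i.i.d. with law $P$ and characteristic function $\varphi$, and $\xi$ is independent of $(X,\theta)$. A number $\sigma>0$ with $\mathbf P(|\xi_1|>\sigma)\le\varepsilon_0$ is given.

**Remark 1.** Every law admits such a $\sigma$. For centered noise of unit variance, $\sigma=\varepsilon_0^{-1/2}$ works. No moment, density or symmetry is required.

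### 2.1 On the loss landscape

For a frequency $\omega>0$, put $s=\omega/\Lambda$ and
$$w_m(r)=\exp\big(i\omega r-s^2(r-m)^2/2\big).$$
Up to a constant factor, this is the Welsch weight $\exp(-\tau(r-z)^2/2)$ with $\tau=s^2$ and complex intercept $z=m+i\omega/\tau$. Define
$$G(m)=\mathbf E\,w_m(\xi_1),\qquad G_0(m)=\mathbf E|w_m(\xi_1)|,$$
$$A=\sup_{m\in\mathbf R}|G(m)|,\qquad V=\sup_{m\in\mathbf R}G_0(m),\qquad J(\omega)=A^2/V.$$
The quantity $J(\omega)$ is a signal-to-noise ratio, and $J\le A\le V\le1$. From the data we compute
$$\hat G(m)=\frac1n\sum_jw_m(r_j(b)),\quad\hat G_0(m)=\frac1n\sum_j|w_m(r_j(b))|,\quad\hat U(m)=\frac1n\sum_jX_jw_m(r_j(b)).$$
Let $\hat A$ and $\hat V$ be the maxima of $|\hat G|$ and $\hat G_0$ over the lattice $\omega^{-1}\mathbf Z$, and let $\hat m$ attain $\hat A$. Set $\hat J_b(\omega)=\hat A^2/\hat V$ and
$$b^+=b+\frac1\omega\operatorname{Im}\frac{\hat U(\hat m)}{\hat G(\hat m)}.\tag{1}$$

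To see the idea, ignore the Gaussian window. Averaging over $\xi$ then multiplies clean and corrupted terms by the same unknown number $\varphi(\omega)$, which cancels in the ratio. The outliers change the ratio by about $\varepsilon$, and so change the estimate by about $\varepsilon/\omega$.

The statements below involve absolute constants $C_0,C_1\ge1$ and $\rho,\eta_0\in(0,1)$, with $\eta_0\le\rho/(24C_1)$. The tuning parameter is any $\eta\in[\varepsilon\sqrt L,\eta_0]$. The choice $\eta=\eta_0$ is always allowed. Put
$$J_0=\frac{\Lambda^2}{N\eta^2},\qquad\omega_0=\frac{\rho}{C_0\sigma},\qquad\Omega=\{\omega_0(1+1/\Lambda)^l:\ l=0,\dots,\lfloor3\Lambda^2\rfloor\}.$$

**Theorem 1.** *Let Assumptions 1–3 hold and $N\ge C$. With probability at least $1-\delta$, we have $\|\hat\beta_{\rm LAD}-\beta^*\|\le C_0\sigma$, and the following hold for all $\omega\in\Omega$ and all $b$ with $\|b-\beta^*\|\le\rho/\omega$.*

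1. *If $J(\omega)\ge2J_0$, then $\hat J_b(\omega)\ge J_0$.*
2. *If $\hat J_b(\omega)\ge J_0$, then $J(\omega)\ge J_0/4$.*
3. *If $J(\omega)\ge J_0/4$, then $\|b^+-\beta^*\|\le\frac12\|b-\beta^*\|+C_1\eta/\omega$.*

The basins shrink as $\omega$ grows, but the output at one frequency can initialize the next.

> **Algorithm 1 (complex Welsch estimator).**
> Set $b\leftarrow\hat\beta_{\rm LAD}$ and $R\leftarrow C_0\sigma$. For $\omega\in\Omega$ in increasing order:
> 1. If $\omega R>\rho$, leave the loop.
> 2. If $\hat J_b(\omega)\ge J_0$, apply (1) $\lceil\Lambda\rceil$ times and set $R\leftarrow3C_1\eta/\omega$.
>
> Return $\hat\beta=b$.

At lattice points farther than $\Lambda^2/\omega$ from every residual, $|\hat G|\le\hat G_0\le N^{-2}$. Such points affect neither the test nor the update and can be omitted. The algorithm therefore runs in polynomial time.

### 2.2 Non-asymptotic optimality

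Call $\omega\in\Omega$ *visible* if $J(\omega)\ge2J_0$. Call it *reachable* if an increasing chain of visible frequencies leads from $\omega_0$ to $\omega$ with consecutive ratios at most $8\eta_0/\eta$.

**Theorem 2.** *Under the conditions of Theorem 1, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\|\hat\beta-\beta^*\|\le3C_1\eta/\omega\quad\text{for every reachable }\omega.$$

The next bound applies even to estimators that know $P$.

**Proposition 2.** *Let Assumptions 1–3 hold and let $P$ have density $f$. If $T\ge1$ and*
$$\|f-f*\Phi_T\|_W^2\le\frac{c\,\varepsilon}{1+\sigma}\,\frac pn,$$
*then every estimator has risk at least $c\varepsilon/T$.*

Let $\mathcal R^*$ be the smallest risk of an estimator that knows $P$ and $\varepsilon$.

**Theorem 3.** *Let Assumptions 1–3 hold. Suppose that $P$ has a bounded density $f$ and that $\varphi$ has no zeros. Run Algorithm 1 with $\eta=\eta_0$. The following hold for large $N$, with constants depending on $(P,\varepsilon,\sigma)$.*

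*(a) Let $\gamma\ge1$. Suppose that, for some $x_0$, the function $\varphi_0(t)=e^{-itx_0}\varphi(t)$ is $C^1$ on $[1,\infty)$, that $t^\gamma\varphi_0(t)$ has a finite nonzero limit, and that $\varphi_0'(t)=O(t^{-\gamma-1})$ as $t\to\infty$. Then*
$$cN^{-1/(2\gamma-1)}\le\mathcal R^*\le\mathcal R(\hat\beta)\le C(\Lambda^3/N)^{1/(2\gamma-1)}.$$

*(b) Suppose that $f(x)\le C(1+|x|)^{-1-\ell}$ for some $\ell\in(0,1]$, and that $ce^{-Ct^\gamma}\le|\varphi(t)|\le Ce^{-ct^\gamma}$ for some $\gamma>0$ and all $t>0$. Then*
$$c\Lambda^{-1/\gamma}\le\mathcal R^*\le\mathcal R(\hat\beta)\le C\Lambda^{-1/\gamma}.$$

### 2.3 Asymptotic classification of all noise laws

Define the *spectrum* and the *gap ratio* of $P$ by
$$S=\{t>0:\varphi(t)\ne0\},\qquad\Gamma=\sup\{t'/t:\ 0<t\le t',\ (t,t')\cap S=\emptyset\}\in[1,\infty].$$

For computational lower bounds we use the statistical query (SQ) model. There the observations are i.i.d., $\mathbf P(\theta_1\neq0)\le\varepsilon$, and $\xi_1$ is independent of $(X_1,\theta_1)$. The algorithm submits functions $q$ with $|q|\le1$ and receives $\mathbf Eq(X_1,Y_1)$ up to an adversarial error $\kappa$. The *cost* of $Q$ queries is $Q/\kappa^2$, the order of the work needed to answer them by averaging.

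**Theorem 4.** *Let Assumptions 1–3 hold with $X_j\sim\mathcal N(0,I_p)$, and fix $P,\varepsilon,\sigma$.*

*(a) If $S$ is bounded, then $\inf_{n,p}\mathcal R^*>0$.*

*(b) There is one estimator, given only $\sigma$, whose risk tends to zero as $n/p\to\infty$ whenever $S$ is unbounded.*

*(c) If $\varepsilon^2\Gamma^2\le\eta_0^2/L$, then Algorithm 1 with $\eta=\varepsilon\sqrt L$ has risk tending to zero as $n/p\to\infty$. This holds for every design in Assumption 2.*

*(d) Let $\Gamma\le\Gamma_0<\infty$. There is an algorithm, given only $(\sigma,\varepsilon,\Gamma_0)$, that attains any fixed risk $h>0$ with sample size and running time*
$$O\big(p^{\,C(L+\varepsilon^2\Gamma_0^2)}\big).$$

*(e) Let $\Gamma_0\le\Gamma$ be finite, with $\varepsilon^2\Gamma_0^2\ge CL$. There is $h>0$, independent of $p$, such that every SQ algorithm with risk at most $h$ has cost*
$$\Omega\big(p^{\,c\,\varepsilon^2\Gamma_0^2}\big),$$
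*even if it knows $P$.*

*The factors hidden in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $(P,\sigma,\varepsilon,\Gamma_0,h)$. The constants in the exponents are absolute.*

Say that the bias is removable at polynomial cost if a single power of $p$ suffices for every fixed accuracy. By (d), this holds when $\Gamma<\infty$. By (e), it fails for SQ algorithms when $\Gamma=\infty$. For finite $\Gamma$ with $\varepsilon^2\Gamma^2\ge CL$, the two exponents agree up to an absolute constant. The lower bounds allow $P$ to be known and the algorithms do not use it, so knowing the noise law does not change the classification.

**Remark 2.** Part (e) concerns SQ algorithms only. In the window $\eta_0^2/L<\varepsilon^2\Gamma^2<CL$ we show only that the exponent is $O(L)$. We have not optimized $\varepsilon_0$.

## 3 Examples

Theorem 3 gives the following rates at a fixed contamination level. Algorithm 1 attains all of them with the same tuning, up to a power of $\log(n/p)$ in the first three rows.

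| Noise | Minimax rate |
|---|---|
| Pareto, exponential | $p/n$ |
| Gamma with shape $\gamma\ge1$ | $(p/n)^{1/(2\gamma-1)}$ |
| Laplace | $(p/n)^{1/3}$ |
| Student, Cauchy, logistic | $1/\log(n/p)$ |
| Gaussian | $1/\sqrt{\log(n/p)}$ |

The Pareto law is the one simulated in [HNS24]. It is a shifted exponential with Gamma-distributed rate $\lambda$. Hence $\varphi_0(t)=\mathbf E[\lambda/(\lambda-it)]$, and part (a) applies with $\gamma=1$.

Infinitely divisible laws have $\Gamma=1$, because $\varphi$ has no zeros. So do laws with an exponential moment on at least one side: $\varphi$ then extends analytically to a strip and cannot vanish on an interval.

The other regimes also occur, even with finite variance. The density $f_0(x)\propto(\sin(x/4)/x)^4$ has variance $12$ and spectrum $(0,1)$, so its bias cannot be removed. Now take $t_1\ge2$ and $t_{k+1}\ge t_k+2$. The density
$$f_0(x)\Big(1+\sum_{k\ge1}2^{-k}\cos(t_kx)\Big)$$
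has spectrum $(0,1)\cup\bigcup_k(t_k-1,t_k+1)$, and every $\Gamma\in[1,\infty]$ arises in this way. For $t_k=(k+1)!$, the bias is statistically removable as soon as $n/p\to\infty$, but no SQ algorithm removes it at polynomial cost.

---

# Supplementary Material

The constants are chosen in the order $C_0,\rho,C_1,\eta_0,\varepsilon_0$. The lower bound on $N$ is chosen last.

## A Technical results

**Lemma 1.** *With probability at least $1-\delta/2$, we have $\|\hat\beta_{\rm LAD}-\beta^*\|\le C_0\sigma$ and*
$$\|X_I\|_{\rm op}^2\le Cnx\log(e/x)\quad\text{whenever }|I|\le xn,\ x\in[1/N,1],\tag{2}$$
$$\Big\|\frac1n\sum_jX_j\Big\|+\Big\|\frac1nX^\top X-I_p\Big\|_{\rm op}\le CN^{-1/2}.\tag{3}$$

*Proof.* By [V18, Theorem 4.6.1], the singular values of $X_I$ lie within $C(\sqrt p+t)$ of $\sqrt{|I|}$ with probability at least $1-2e^{-t^2}$. Taking $t^2=2|I|\log(en/|I|)+Cd$ and summing over $I$ gives (2). The same theorem with $t^2=Cd$, together with the sub-Gaussian bound on the sample mean, gives (3).

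Fix an absolute $x$ for which the right side of (2) is at most $n/4$. For a unit vector $v$, we have $n/2\le\|Xv\|^2\le2n$. At most $xn$ coordinates of $Xv$ exceed $\sqrt{2/x}$ in modulus, so the others have squared sum at least $n/4$. Hence $\|Xv\|_1\ge cn$.

By Hoeffding's inequality, $B=O\cup\{j:|\xi_j|>\sigma\}$ has at most $3\varepsilon_0n$ elements, except with probability $\delta/10$. Then (2) gives $\|X_Bv\|_1\le cn/4$. With $u=X(\hat\beta_{\rm LAD}-\beta^*)$, optimality of LAD yields
$$0\ge\|u\|_1-2\|u_B\|_1-2n\sigma\ge\tfrac{cn}2\|\hat\beta_{\rm LAD}-\beta^*\|-2n\sigma.\qquad\square$$

**Lemma 2.** *Fix $\omega$, and put $\bar V=V+\Lambda/N$ and $\zeta=\Lambda\sqrt{\bar V/N}$. Condition on $(X,\theta)$ satisfying (2) and (3). With probability at least $1-e^{-d\Lambda}$, each of $\hat G,\hat G_0,\hat U$ is within $C\zeta$ of its expectation, simultaneously for all $m\in\omega^{-1}\mathbf Z$ and $\|b-\beta^*\|\le1/\omega$.*

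*Proof.* Fix $b$ and real numbers $a_j$ with $\sum a_j^2\le2n$ and $|a_j|\le C\sqrt\Lambda$. Let $\psi_m$ be one of $\operatorname{Re}w_m$, $\operatorname{Im}w_m$, $|w_m|$. Let $T_m$ be the centered version of $\sum_ja_j\psi_m(r_j(b))$.

Its variance satisfies $v_m\le\sum_ja_j^2\,\mathbf E|w_m(r_j(b))|\le v:=2n\bar V$. Since $\sum_m|w_m(r)|\le C\Lambda$ for all $r$, we also have $\sum_mv_m/v\le CN$.

Take $\lambda=c(N\bar V)^{-1/2}\le c\Lambda^{-1/2}$. Each summand of $\lambda T_m$ is bounded by one, and $\lambda^2v\le d$. Thus
$$\mathbf E\cosh(\lambda T_m)-1\le e^{\lambda^2v_m}-1\le(v_m/v)e^d.$$
Since $\lambda n\zeta=cd\Lambda$, Markov's inequality gives
$$\mathbf P\big(\sup_m|T_m|>C'n\zeta\big)\le\frac{CNe^d}{\cosh(cC'd\Lambda)-1}\le e^{-5d\Lambda}$$
for $C'$ large.

For $\hat G$ and $\hat G_0$, take $a_j=1$. For $\hat U$, let $u$ range over a $1/2$-net of the unit sphere, and take $a_j=X_j^\top u$ with the $d$ entries of largest modulus replaced by zero. By (2), the removed entries have squared sum at most $Cd\Lambda$. They therefore contribute at most $C\sqrt\Lambda/N\le C\zeta$, and the remaining entries are at most $C\sqrt\Lambda$.

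Finally, take a union bound over a net of mesh $1/(N\omega)$ for $b$. The two nets have at most $(15N)^p$ pairs. By (3), the statistics and their expectations are $C\omega$-Lipschitz in $b$, so discretization costs $C/N\le C\zeta$. $\square$

**Lemma 3.** *If $A\ge1/N$, then $\|G'\|_\infty\le5\omega A/\sqrt\Lambda$. The same holds for $(G_0,V)$.*

*Proof.* The function $G$ is entire, and $|G(m+iy)|\le e^{s^2y^2/2}$. Let $y_0=\sqrt\Lambda/s$. For $|y|\le y_0/\Lambda$, the three-lines theorem gives
$$|G(m+iy)|\le A\,(e^{\Lambda/2}/A)^{|y|/y_0}\le e^{3/2}A.$$
Apply Cauchy's estimate on a disc of radius $y_0/\Lambda=\sqrt\Lambda/\omega$. The proof for $G_0(m)=\mathbf Ee^{-s^2(\xi_1-m)^2/2}$ is identical. $\square$

The next lemma lets the adversary hide a small signal $u$ at all frequencies in $[-1,1]$.

**Lemma 4.** *There is an absolute $C_2\ge1$ such that, for $\alpha=\varepsilon/(20(C_2+2))$, there are probability kernels $(\pi_u)_{u\in\mathbf R}$ and $(\nu_u)_{u\in\mathbf R}$ with $\int x^2d\pi_u\le1$ and*
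$$\nu_u-\nu_0=(1-C_2\alpha)\,(\pi_u-\delta_0)*(\delta_0-\Phi),\tag{4}$$
$$\nu_u(\{u\})\ge1-C_2\alpha-u^2/\alpha,\tag{5}$$
$$\hat\nu_u(t)=(1-C_2\alpha)e^{-u^2/\alpha+itu}+C_2\alpha e^{-|t|}\quad\text{for }|t|\ge\alpha^{-1/2}.\tag{6}$$

*Proof.* Let $\chi$ be the law of $\sqrt\alpha$ times a variable with the density $f_0$ of Section 3. It is centered, has variance $12\alpha$, and $\hat\chi(t)=0$ for $|t|\ge\alpha^{-1/2}$. Put $\pi_0=\delta_0$. For $u\ne0$, put $\varrho=e^{-u^2/\alpha}$ and
$$\pi_u=\varrho\,\delta_u+(1-\varrho)\,\chi*\delta_{-\varrho u/(1-\varrho)}.$$
This law is centered, and its variance is at most $\varrho u^2/(1-\varrho)+12\alpha\le13\alpha$.

For all $x,y$,
$$|\Phi(x-y)-\Phi(x)+y\Phi'(x)|\le Cy^2/(1+x^2).$$
For $|y|\le1$ this is Taylor's formula. For $|y|>1$, bound each term separately, using $1+x^2\le2(1+y^2)(1+(x-y)^2)$. Integrating against $\pi_u$ gives $|\pi_u*\Phi-\Phi|\le C_2\alpha f_1$, where $f_1$ is the Cauchy density and $C_2$ does not depend on $\alpha$. Therefore
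$$\nu_u=(1-C_2\alpha)(\pi_u-\pi_u*\Phi+\Phi)+C_2\alpha f_1$$
has mass one and dominates $(1-C_2\alpha)\pi_u$. Properties (4)–(6) follow from this formula. $\square$

We also use Carlson's inequality, $\|g\|_1^2\le C\|\hat g\|_2\|\hat g'\|_2$.

## B Proof of Proposition 1

Let $h=\varepsilon/20$ and $\beta_\pm=\pm he_1$. Let $f_\pm(y\mid x)$ be the corresponding clean response densities. Under $\beta_\pm$, the adversary keeps a clean response with probability $\min(f_+,f_-)/f_\pm$. Otherwise it replaces the response by a constant $M$. The two resulting laws of the data coincide, so under one of them the error is at least $h$ with probability at least $1/2$.

The expected fraction replaced is a total variation distance, and is at most $h$. By Markov's inequality, the budget is exceeded with probability at most $1/20$. For large $M$, the magnitude constraint fails with probability at most $1/20$. On these two events the adversary uses $\theta=0$ instead. The error is then at least $h$ with probability at least $0.4$. $\square$

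## C Proof of Theorem 1

We work on the events of Lemma 1 and of Lemma 2 for all $\omega\in\Omega$. Together they have probability at least $1-\delta$. Write $\Delta=\beta^*-b$ and $u_j=X_j^\top\Delta$. Expectations below are over $\xi$ at fixed $b$. Note that $\zeta=\eta\sqrt{J_0\bar V}$ and
$$F(u):=\mathbf E\,w_m(\xi_1+u)=e^{i\omega u}G(m-u).$$
In particular, $|F(u)|\le A$ for every shift $u$.

**The test.** Suppose first that $V<J_0/4$. Then $J<J_0/4$ and $\zeta\le\eta J_0$, so $\hat J\le\hat V\le V+C\zeta<J_0$. All three claims hold vacuously.

Now let $V\ge J_0/4$. Then $\bar V\le2V$ and $\zeta\le3\eta V$. Lemmas 2 and 3, with (3), give
$$|\hat V-V|\le CV(\Lambda^{-1/2}+\varepsilon+\eta)\le V/10.$$
Since $\hat A\le A+C\zeta$, we obtain $\hat J^{1/2}\le1.1\,(J^{1/2}+C\eta J_0^{1/2})$. This proves claim 2.

Assume from now on that $J\ge J_0/4$. Then $A\ge1/N$ and $\zeta\le3\eta A$. Also $\eta\ge N^{-1/2}$, because $J\le1$. By Lemma 3, $|F(u)-G(m)|\le2A\omega|u|$. Hence, at every lattice point,
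$$|\hat G(m)-G(m)|\le CA(\rho+\eta).\tag{7}$$
Using Lemma 3 to pass from $\mathbf R$ to the lattice, we get $\hat A\ge0.9A$. Thus $\hat J\ge0.7J$, which proves claim 1.

**Contaminated observations.** We have $\mathbf E\hat U(m)=n^{-1}\sum_jX_jF(u_j+\theta_j)$. Deleting the $\theta_j$ changes this vector by at most
$$2An^{-1}\sqrt{|O|}\,\|X_O\|_{\rm op}\le CA\eta,$$
by (2) with $x=\max(\varepsilon,1/N)$.

**Linearization.** Put $y_j=\omega u_j$. By Lemma 3,
$$F(u_j)=G(m)(1+iy_j)+e_j,\qquad|e_j|\le A\big(5|y_j|/\sqrt\Lambda+\min(2|y_j|,y_j^2)\big).$$
By (3), $n^{-1}\sum y_j^2\le2\omega^2\|\Delta\|^2\le2\rho^2$. So at most $\rho n$ indices have $y_j^2>2\rho$. Apply (2) to those indices, and use $y_j^4\le2\rho y_j^2$ for the others. This gives
$$\Big(\frac1n\sum_j|e_j|^2\Big)^{1/2}\le CA\omega\|\Delta\|\Big(\Lambda^{-1/2}+\sqrt{\rho\log(e/\rho)}\Big).$$
By (3), the same bound holds for $\|n^{-1}\sum X_je_j\|$. Also by (3), $n^{-1}\sum X_j(1+iy_j)$ is within $CN^{-1/2}$ of $i\omega\Delta$.

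**Final bound.** Combining these estimates with Lemma 2 and (7),
$$\|\hat U(m)-i\omega\hat G(m)\Delta\|\le CA\eta+CA\omega\|\Delta\|\Big(\Lambda^{-1/2}+\sqrt{\rho\log(e/\rho)}+\eta\Big).$$
At $m=\hat m$ we have $|\hat G|\ge0.9A$ and
$$b^+-\beta^*=\omega^{-1}\operatorname{Im}\big[(\hat U-i\omega\hat G\Delta)/\hat G\big].$$
Claim 3 follows when $\rho$ and $\eta_0$ are small and $N$ is large. $\square$

## D Proof of Theorem 2

We work on the event of Theorem 1 and show that $\|b-\beta^*\|\le R$ before each pass through the loop. This holds initially.

Suppose that $\omega R\le\rho$ and that the test accepts $\omega$. By claim 2, $J(\omega)\ge J_0/4$, so claim 3 applies. The iterates stay in the basin because $2C_1\eta\le\rho$. After $\lceil\Lambda\rceil$ steps the error is at most
$$(2^{-\Lambda}\rho+2C_1\eta)/\omega\le3C_1\eta/\omega,$$
where we used $\eta\ge N^{-1/2}$. The invariant is preserved.

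The frequency $\omega_0$ is always tested. Once a frequency $t$ is accepted, $R\le3C_1\eta/t$ from then on. Since $24C_1\eta_0\le\rho$, the loop continues through all grid points up to $8\eta_0t/\eta$. By claim 1 and induction, every member of a chain of visible frequencies is accepted. $\square$

## E Proof of Proposition 2

Let $\nu_u^T$ and $\pi_u^T$ be the images of $\nu_{Tu}$ and $\pi_{Tu}$ under $x\mapsto x/T$. Put $g=f-f*\Phi_T$. By (4),
$$f*(\nu_u^T-\nu_0^T)=(1-C_2\alpha)\,g*(\pi_u^T-\delta_0).$$
Chebyshev's inequality gives $(\pi_u^T+\delta_0)([l,l+1))\le C/(1+l^2)$. By Minkowski's inequality, the $L^2[k,k+1]$ norm of the displayed function is therefore at most
$$a_k:=C\sum_l\frac{\|g\|_{L^2[k-l,k-l+1]}}{1+l^2},$$
uniformly in $u$. Moreover $a:=\sum_ka_k\le C\|g\|_W$.

Let $\mu$ be the mixture of the uniform laws on $[k-\sigma,k+1+\sigma]$ with weights $a_k/a$. Then $f*\mu\ge a_k/(2a(1+2\sigma))$ on $[k,k+1]$. For $\tilde\nu_u=(1-\alpha)\nu_u^T+\alpha\mu$, the hypothesis gives
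$$\chi^2(f*\tilde\nu_u\,\|\,f*\tilde\nu_0)\le2(1+2\sigma)a^2/\alpha\le(p\log2)/n.$$
If $a=0$, any $\mu$ will do and the divergence is zero.

Let $h=\alpha/T$. For $\|\beta\|\le h$, the adversary draws the values $X_j^\top\beta+\theta_j$ independently from $\tilde\nu_{X_j^\top\beta}$. The resulting law of the sample satisfies $\mathbf E_0(d\mathbf P_\beta/d\mathbf P_0)^2\le2^p$.

The ball of radius $h$ contains $M\ge8^p$ points at mutual distance at least $h/8$. For these points the events $E_\beta=\{\|\hat\beta-\beta\|<h/16\}$ are disjoint. By Cauchy–Schwarz,
$$\frac1M\sum_\beta\mathbf P_\beta(E_\beta)\le\frac1M\sum_\beta\sqrt{2^p\,\mathbf P_0(E_\beta)}\le\sqrt{2^p/M}\le\frac12.$$

By (5) and isotropy, the expected fraction of outliers is at most $(C_2+2)\alpha=\varepsilon/20$. Resetting $\theta$ to zero when $|O|>\varepsilon n$ makes the adversary admissible and changes probabilities by at most $1/20$. Hence the risk is at least $h/16$. $\square$

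## F Proof of Theorem 3

Constants in this section depend on $(P,\varepsilon,\sigma)$. For every law $P$,
$$|G(0)-\varphi(\omega)|\le\mathbf E\big(1-e^{-s^2\xi_1^2/2}\big)\to0\quad\text{as }N\to\infty,\tag{8}$$
uniformly over bounded $\omega$. Also $J\ge|G(0)|^2$ and $J_0\to0$. Since $\varphi$ has no zeros, all grid points in any fixed bounded range are eventually visible. The largest grid point lies between $\omega_0N^2$ and $\omega_0N^3$.

**(a), upper bound.** Writing the Gaussian window as a characteristic function gives
$$|G(x_0)|=\big|\mathbf E\,\varphi_0\big(\omega(1+Z/\Lambda)\big)\big|.$$
Let $c_*=\lim t^\gamma\varphi_0(t)$. For $\omega\ge C$ and $|y|\le c$, the value $\varphi_0(\omega(1+y))$ is within $|c_*|\omega^{-\gamma}/4$ of $c_*\omega^{-\gamma}$. The probability that $|Z|>c\Lambda$ decays faster than any power of $N$. So $A\ge c\omega^{-\gamma}$ for grid points $\omega\ge C$.

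Since $V\le\sqrt{2\pi}\|f\|_\infty\Lambda/\omega$, we get $J\ge c\omega^{1-2\gamma}/\Lambda$. All grid points up to $c(N/\Lambda^3)^{1/(2\gamma-1)}$ are thus visible, and Theorem 2 applies.

**(a), lower bound.** For $T\ge1$, let $g_T=f*(\Phi_{2T}-\Phi_T)$. Its transform is supported in $T\le|t|\le4T$. Carlson's inequality, after translation by $x_0$, gives $\|g_T\|_1\le CT^{-\gamma}$. Since $g_T=g_T*\Phi_{4T}$,
$$\|g_T\|_W\le2\|g_T\|_1\|\Phi_{4T}\|_W\le CT^{1/2-\gamma}.$$
Summing over dyadic scales gives $\|f-f*\Phi_T\|_W\le CT^{1/2-\gamma}$. Apply Proposition 2 with $T=CN^{1/(2\gamma-1)}$.

**(b), upper bound.** We have
$$\int G(m)\,dm=\frac{\sqrt{2\pi}}s\varphi(\omega),\qquad\int_{|m|>M}|G(m)|\,dm\le\frac{\sqrt{2\pi}}s\,\mathbf P(|\xi_1+Z/s|>M).$$
For $M=N^{1/8}$, the last probability is at most $CN^{-\ell/8}$. For $\omega\le c\Lambda^{1/\gamma}$, we have $|\varphi(\omega)|\ge N^{-\ell/16}$. At such grid points,
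$$A\ge cN^{-\ell/16}/(sM)\ge N^{-1/4}.$$
Hence $J\ge N^{-1/2}\ge2J_0$, and Theorem 2 applies.

**(b), lower bound.** Fourier inversion and the tail assumption give
$$|f-f*\Phi_T|(x)\le C\min\big(e^{-cT^\gamma},(1+|x|)^{-1-\ell}\big).$$
A weighted geometric mean of the two bounds yields $\|f-f*\Phi_T\|_W\le Ce^{-c'T^\gamma}$. Apply Proposition 2 with $T=C\Lambda^{1/\gamma}$. $\square$

## G Proof of Theorem 4(a)–(c)

**(a)** If $S\subset(0,T]$ with $T\ge1$, then $P$ has a density $f$ and $f=f*\Phi_T$. Proposition 2 applies for all $n$ and $p$.

**(b)** Let $\psi_b(\omega)=n^{-1}\sum_je^{i\omega r_j(b)}$, and let $\mathcal B$ be the ball of radius $C_0\sigma$ around $\hat\beta_{\rm LAD}$. Let $\hat\omega$ be the largest grid point with $\max_{b\in\mathcal B}|\psi_b(\omega)|\ge N^{-1/4}$. Output a maximizing $b$ at $\hat\omega$, or LAD if there is no such point.

Use the notation $\Delta,u_j$ of Section C. We apply Hoeffding's inequality twice. Conditionally on $(X,\theta)$, the mean of $\psi_b(\omega)$ is $\varphi(\omega)n^{-1}\sum_je^{i\omega(u_j+\theta_j)}$. Unconditionally, the mean of $n^{-1}\sum_je^{i\omega u_j}$ is $e^{-\omega^2\|\Delta\|^2/2}$.

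Take a union bound over $\Omega$ and over a net of mesh $\sigma N^{-4}$ of the ball $\|\Delta\|\le2C_0\sigma$. By (3), all these functions are $2\omega$-Lipschitz in $b$, and $\omega\le N^3/\sigma$. With probability at least $0.9$, Lemma 1 holds and, uniformly,
$$\big|\psi_b(\omega)-\varphi(\omega)e^{-\omega^2\|\Delta\|^2/2}\big|\le2\varepsilon|\varphi(\omega)|+C\sqrt{\Lambda/N}.$$

It follows that $|\varphi(\hat\omega)|\ge N^{-1/4}/2$, so at $\hat\omega$ the right side is at most $|\varphi(\hat\omega)|/10$. Comparing the maximizer with $\beta^*\in\mathcal B$ gives $e^{-\hat\omega^2\|\Delta\|^2/2}\ge0.8$. Hence $\|\Delta\|\le1/\hat\omega$.

Every grid point with $|\varphi(\omega)|\ge2N^{-1/4}$ passes the test. If $S$ is unbounded, the largest such point tends to infinity, by continuity of $\varphi$.

**(c)** We have $\omega_0\in S$, because $|\varphi(\omega_0)-1|\le\omega_0\sigma+2\varepsilon_0<1$. By the definition of $\Gamma$, we can choose
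$$t_0=\omega_0,\qquad t_{k+1}\in S\cap(2t_k,4\Gamma t_k).\tag{9}$$
Fix $k$. By (8), the grid points nearest to $t_0,\dots,t_k$ are visible for large $N$. Their consecutive ratios are at most $8\Gamma\le8\eta_0/\eta$. Theorem 2 gives $\limsup\mathcal R(\hat\beta)\le C/t_k$. Now let $k\to\infty$. $\square$

## H Proof of Theorem 4(d)

We replace (1) by a higher-degree update whose basin is wide enough to cross every gap. Put
$$R_0=1+8C_3\varepsilon\Gamma_0,\qquad K=\lceil2R_0^2+CL\rceil,$$
where $C_3$ is the absolute constant obtained in the fine step below. Assume that $n\ge(p+1)^{8(K+1)}$ and that $n$ is large in terms of $(\varepsilon,K)$.

Norms and expectations of functions refer to $\mathcal N(0,I_p)$, and $\Pi_k$ is the projection onto polynomials of degree at most $k$. Let $e_a(x)=e^{ia^\top x}$. The Hermite expansion gives
$$\nabla\Pi_{k+1}e_a=ia\,\Pi_ke_a,\qquad\|\Pi_ke_a\|^2=\mathbf P\big(\mathrm{Poisson}(\|a\|^2)\le k\big)\ge1-\frac{\|a\|^2}{k+1}.\tag{10}$$
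It also gives $\|\nabla q\|^2\le(\deg q)\|q\|^2$ for every polynomial $q$.

Let $\mathcal H$ be the orthonormal product Hermite basis up to degree $K+1$, so that $p\le|\mathcal H|\le n^{1/8}$. Given $b$ and $\omega\in\Omega$, write $a=\omega(\beta^*-b)$ and compute
$$g_k=\sum_{H\in\mathcal H,\ \deg H\le k}\Big(\frac1n\sum_je^{i\omega r_j(b)}H(X_j)\Big)H.$$
We abbreviate $\varphi=\varphi(\omega)$.

**Uniform approximation.** With probability $1-o(1)$, for all $\omega\in\Omega$, all $\|a\|\le R_0$ and all complex polynomials $q$ of degree at most $K+1$,
$$\frac1n\sum_j|q(X_j)|^2\le2\|q\|^2,\tag{11}$$
$$\big|\mathbf E[(g_{K+1}-\varphi e_a)q]\big|\le\frac{2|\varphi|}n\sum_{j\in O}|q(X_j)|+n^{-1/4}\|q\|.\tag{12}$$

For (11), the empirical Gram matrix of $\mathcal H$ has mean squared Frobenius distance at most $C_K|\mathcal H|^2/n$ from the identity.

For (12), take $q=H\in\mathcal H$. The quantity inside the modulus equals
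$$\frac\varphi n\sum_{j\in O}(e^{i\omega\theta_j}-1)(e_aH)(X_j)+T_1+\varphi T_2,$$
where
$$T_1=\frac1n\sum_j(e^{i\omega\xi_j}-\varphi)e^{i\omega\theta_j}(e_aH)(X_j),\qquad T_2=\frac1n\sum_j(e_aH)(X_j)-\mathbf E[e_aH].$$
Both are centered averages of independent terms, the first conditionally on $(X,\theta)$. After symmetrization, the $j$th term is bounded by $2|H(X_j)|$ and is $2|H(X_j)|$-Lipschitz in $a^\top X_j$. The Rademacher contraction principle [LT91, Theorem 4.12] gives
$$\mathbf E\sup_{\|a\|\le R_0}|T_l|\le Cn^{-1/2}\Big(1+R_0\big(\mathbf E[H(X_1)^2\|X_1\|^2]\big)^{1/2}\Big)\le C_K\sqrt{p/n}.$$
The sum over $H$ and $\omega$ is at most $C_Kn^{-5/16}\log^2n$. Markov's inequality and linearity in $q$ prove (12).

By (11), (12) and Cauchy–Schwarz, for $k\le K+1$,
$$\|g_k-\varphi\,\Pi_ke_a\|\le3\sqrt\varepsilon\,|\varphi|+n^{-1/4}.\tag{13}$$

**The test.** Accept $\omega$ if $\|g_K\|\ge n^{-1/8}$. By (10) and (13), it is accepted whenever $|\varphi|\ge2n^{-1/8}$. Conversely, acceptance implies $|\varphi|\ge n^{-1/8}/2$. At an accepted frequency we therefore have $n^{-1/4}\le\varepsilon|\varphi|$, and the right side of (13) is at most $4\sqrt\varepsilon|\varphi|$.

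**Coarse steps.** Suppose we know that $\|a\|\le r\le R_0$. Put $k=\lceil2r^2\rceil-1$ and
$$\hat a=\frac{\operatorname{Im}\mathbf E[\bar g_k\nabla g_{k+1}]}{\|g_k\|^2},\qquad b\leftarrow b+\hat a/\omega.$$
For $k=0$ this is (1) without the window. By (10) and (13), $\|g_k\|\ge|\varphi|/2$ and
$$\|\hat a-a\|\le\frac{\|\nabla g_{k+1}-ia\,g_k\|}{\|g_k\|}\le8\sqrt\varepsilon\,(\sqrt{k+1}+r)\le20\sqrt\varepsilon\,(1+r).$$
Since $80\sqrt\varepsilon\le1$, this is at most $r/2$ whenever $r\ge80\sqrt\varepsilon$. Starting from $r=R_0$, we reach $\|a\|\le80\sqrt\varepsilon$ in $O(\log(R_0/\varepsilon))$ steps.

**Fine step.** Now $\|a\|^2\le C\varepsilon$. Taking $q=1$ in (12) gives $g_0=\varphi\,(1+O(\varepsilon))$. The real polynomial $g=\operatorname{Im}(g_K/g_0)$ thus has $\|g\|\le2$.

Let $q$ be the Taylor polynomial of $\sin$ of order $K$, and put $q_v(x)=q(v^\top x)$ for unit vectors $v$. We have $|q(z)-\sin z|\le|z|^{K+1}/(K+1)!$. The Gaussian $L^2$ norm of this bound is at most $(2^{K+1}/(K+1)!)^{1/2}\le\varepsilon$. Applying (11) to it gives $n^{-1}\sum_{j\in O}|q_v(X_j)|\le2\varepsilon$. Moreover,
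$$\mathbf E[e_aq_v]=ie^{-1/2}a^\top v+O(\varepsilon+\|a\|^2).$$
By (12), the computable function $\lambda(v)=\sqrt e\,\mathbf E[gq_v]$ therefore satisfies
$$|\lambda(v)-a^\top v|\le C\varepsilon\quad\text{for all unit }v.\tag{14}$$

Let $\mathcal V$ be spanned by the eigenvectors of $\mathbf E[\nabla g\nabla g^\top]$ with eigenvalue at least $\varepsilon^2$. The trace of this matrix is at most $4K$, so $\dim\mathcal V\le4K/\varepsilon^2$.

For a unit vector $v\perp\mathcal V$, the Gaussian Poincaré inequality along $v$ and $\mathbf Eq(Z)=0$ give $|\lambda(v)|\le\sqrt e\,\|q_v\|\|\partial_vg\|\le C\varepsilon$. By (14), $a$ is within $C\varepsilon$ of $\mathcal V$.

Choose $\hat a\in\mathcal V$ to minimize $\max_v|\lambda(v)-\hat a^\top v|$ over a $1/2$-net of the unit sphere of $\mathcal V$. This is a linear program whose size is bounded independently of $n$ and $p$. The projection of $a$ has objective at most $C\varepsilon$. Hence $\|\hat a-a\|\le C_3\varepsilon$ for an absolute constant $C_3$. Update $b\leftarrow b+\hat a/\omega$.

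**The algorithm.** Start from LAD with $R=C_0\sigma$, and scan $\Omega$ as long as $\omega R\le R_0$. At each accepted frequency, perform the coarse steps and the fine step, and set $R=C_3\varepsilon/\omega$. The invariant $\|b-\beta^*\|\le R$ holds with probability at least $0.95-o(1)$.

After accepting $t$, the scan continues at least to $8\Gamma_0t$. So for fixed $k$ and large $n$, it accepts the grid points nearest to $t_0,\dots,t_k$ in (9). The final error is then at most $2C_3\varepsilon/t_k$, which is below $h$ for $k$ large.

It thus suffices to take $n=\max\{(p+1)^{8(K+1)},n_0\}$, with $n_0$ independent of $p$. The running time is $n^C$ times a factor depending only on $(\varepsilon,K)$. Finally, $K\le C(L+\varepsilon^2\Gamma_0^2)$. $\square$

## I Proof of Theorem 4(e)

Put $\Gamma_1=\Gamma_0/2$. After rescaling the responses, which changes only $h$, we may assume that $\varphi$ vanishes for $1\le|t|\le\Gamma_1$. Let $B=\alpha\Gamma_1/2$ and $K=\lfloor cB^2\rfloor$. The hypothesis lets us assume that $B^2\ge16\log(1/\alpha)$ and $K\ge1$. In particular $\Gamma_1\ge\alpha^{-1/2}$.

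**Matching $K$ moments.** For $1\le k\le K$, define the signed measure $\mu_k=\mathbf E[H_k(Z)\nu_{\alpha Z}]$. By (4), $\hat\mu_k=0$ on $[-1,1]$. By (6), $\hat\mu_k(t)=\hat F_k(\alpha t)$ for $|t|\ge\Gamma_1$, where
$$F_k(z)=(1-C_2\alpha)H_k(z)\,e^{-\alpha z^2}\,e^{-z^2/2}/\sqrt{2\pi}.$$
Let $\lambda_k$ be the image under $z\mapsto\alpha z$ of the measure with density $F_k-F_k*\Phi_B$. Its transform vanishes for $|t|\le\Gamma_1/2$ and equals $\hat\mu_k(t)$ for $|t|\ge\Gamma_1$. Thus $\hat\lambda_k=\hat\mu_k$ outside the gap, and
$$P*\lambda_k=P*\mu_k,\qquad\lambda_k(\mathbf R)=0.\tag{15}$$

We show that $\lambda_k$ is small. Let $\varsigma^2=1/(1+2\alpha)$. For complex $w$ and real $t$,
$$\big|\mathbf Ee^{wZ-w^2/2-\alpha Z^2+itZ}\big|=\varsigma\big|e^{\varsigma^2(w+it)^2/2-w^2/2}\big|\le e^{3|w|^2-t^2/8}.$$
Since $e^{wz-w^2/2}=\sum_kH_k(z)w^k/\sqrt{k!}$, Cauchy's estimate on $|w|=\sqrt k$ gives $|\hat F_k(t)|\le e^{3k-t^2/8}$. The recurrence $zH_k=\sqrt{k+1}H_{k+1}+\sqrt kH_{k-1}$ gives $|\hat F_k'(t)|\le C^ke^{-t^2/8}$. By Carlson's inequality, $|\lambda_k|(\mathbf R)\le C^ke^{-B^2/8}$. If the constant in the definition of $K$ is small, then
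$$M:=3^K\sum_{k=1}^K|\lambda_k|(\mathbf R)\le e^{-B^2/16}\le\alpha.$$

For polynomials of degree at most $K$, Gaussian hypercontractivity states that $\|q\|_4\le3^{K/2}\|q\|_2$. With Hölder's inequality, this gives $\|q\|_2\le3^K\|q\|_1$. By Hahn–Banach, there are functions $\psi_k$ with $|\psi_k|\le3^K$ and $\mathbf E[\psi_k(Z)H_l(Z)]=\mathbf 1_{k=l}$ for $l\le K$. Define
$$\tilde\nu_z=\frac1{1+M}\Big(\nu_{\alpha z}+\sum_{k=1}^K\big(3^K|\lambda_k|-\psi_k(z)\lambda_k\big)\Big).$$
By (15), this is a probability measure, and $P*\mathbf E[H_k(Z)\tilde\nu_Z]=0$ for $1\le k\le K$.

For a unit vector $v$, let $\beta^*=\alpha v$ and $Z=v^\top X_1$. The adversary draws $\alpha Z+\theta_1$ from $\tilde\nu_Z$. By (5), $\mathbf P(\theta_1\ne0)\le(C_2+2)\alpha\le\varepsilon$. Let $\mathbf P_v$ be the law of $(X_1,Y_1)$. The joint law of $(Z,Y_1)$ does not depend on $v$, and
$$\zeta_k(Y_1):=\mathbf E[H_k(Z)\mid Y_1]=0,\qquad1\le k\le K.$$
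Let $\mathbf P_0$ be the product of the marginals of $\mathbf P_v$.

**One query.** Let $v$ be uniform on the sphere, with $p\ge7$. We claim that, for bounded $q$,
$$\int\big(\mathbf E_vq-\mathbf E_0q\big)^2dv\le C_K\,p^{-(K+1)/2}\,\mathbf E_0q^2.\tag{16}$$

First let $q(x,y)$ be a polynomial in $x$ with bounded measurable coefficients in $y$. Let $Q_k(y)$ be its Hermite coefficient tensors, normalized so that $\sum_k\mathbf E\|Q_k(Y_1)\|^2=\mathbf E_0q^2$. Given $Z$, the response is independent of $X_1$. Hence
$$\mathbf E_vq-\mathbf E_0q=\sum_{k>K}\langle T_k,v^{\otimes k}\rangle,\qquad T_k=\mathbf E[\zeta_k(Y_1)Q_k(Y_1)].$$
Since $\mathbf E\zeta_k^2\le1$, we have $\sum_k\|T_k\|^2\le\mathbf E_0q^2$. By Cauchy–Schwarz, $\int\langle T_k,v^{\otimes k}\rangle^2dv\le\|T_k\|^2m_k^{1/2}$, where
$$m_k=\Big\|\int v^{\otimes2k}dv\Big\|^2=\prod_{l=0}^{k-1}\frac{2l+1}{2l+p}\le C_K\,p^{-K-1}k^{-3}\qquad(k>K).$$
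The last bound follows by replacing $p$ with $7$ in the factors with $l>K$ and telescoping. The triangle inequality and Cauchy–Schwarz bound the left side of (16) by $\mathbf E_0q^2\sum_{k>K}m_k^{1/2}$. This proves (16) for such $q$.

These functions are dense in $L^2(\mathbf P_0+\int\mathbf P_v\,dv)$. Indeed, the $x$-marginal is Gaussian, so they approximate the indicator of every measurable rectangle. Both sides of (16) are continuous in this norm, so (16) holds for all bounded $q$.

**Conclusion.** Fix the internal randomness of an algorithm making $Q$ queries, and answer each query by $\mathbf E_0q$. The queries and the output then do not depend on $v$. By (16), all answers are valid for $\mathbf P_v$ outside a set of $v$ of measure at most $C_KQ\kappa^{-2}p^{-(K+1)/2}$.

A fixed output is at distance less than $\alpha$ from $\alpha v$ for at most half of the sphere. Risk at most $\alpha/2$ therefore requires
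$$Q/\kappa^2\ge c_K\,p^{(K+1)/2}.$$
Since $K+1\ge c\,\varepsilon^2\Gamma_0^2$, the proof is complete. $\square$
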